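# Generalization of Gradient-Matching Condensation via an Invariant Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching compresses a training set by fitting synthetic samples to its gradients. For hinge-loss SVMs under a sub-Gaussian mixture, a recent theorem bounds the population risk obtained with one condensed sample per class. Its proof follows the coefficient of every training point through two nested loops and certifies hinge activity separately for real and synthetic samples. We give a short, self-contained proof that needs neither calculation. The signed training points and all condensed iterates lie in one convex neighborhood of the segment from the origin to the signal. Consequently, one margin estimate covers all of them, and the switching dynamics become a moving average with fixed weights. We recover the theorem with its original assumptions and constants. The same argument gives a sharper exponent and permits a larger synthetic initialization.

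## 1 Introduction

Dataset condensation seeks a small synthetic set that can stand in for a large training set (Wang et al., 2018). Gradient matching constructs such a set by comparing real and synthetic gradients along training trajectories (Zhao et al., 2021). For the hinge loss, the resulting dynamics are discontinuous, because samples enter and leave the gradient as their margins cross one.

Anonymous (n.d.), hereafter *the source paper*, proves a population risk bound for these dynamics in its Theorem 3.1. The proof expands both the SVM weights and the condensed samples over the training points. It then bounds their inner products round by round and propagates two-sided coefficient estimates across restarts. This raises a question: *how much of the switching process does one need to track?*

It suffices to know that the process stays in the convex set

$$
\mathcal K=\{a\boldsymbol\mu+\mathbf e:\ 0\le a\le1,\ \|\mathbf e\|\le\nu\}, \tag{1}
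$$

where $\boldsymbol\mu$ is the signal and $\nu$ bounds the noise norms. An active condensed sample moves a fixed fraction of the way toward a target in $\mathcal K$. An inactive one stays where it is, which amounts to moving the same fraction of the way toward *itself*, again a point of $\mathcal K$. Switching therefore changes the targets of a moving average but not its weights.

This paper makes three contributions.

1. We replace the coefficient expansions by a single three-term identity for the terminal condensed sample.
2. We show that the activity window of the training samples is automatically one for the condensed samples. The second window analysis is therefore unnecessary.
3. We deduce the full theorem, in a sharper form, from this identity and elementary tail bounds. Every lemma used is proved here.

Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the source paper.

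| Task | Source paper | This paper |
|---|---|---|
| Concentration | Thirteen norm and inner-product estimates, using Hanson–Wright (C.2–C.5) | One norm inequality |
| Hinge activity | Weight expansions and two margin envelopes, one recursive over restarts (D.2–D.5, D.7) | Cauchy–Schwarz on $\mathcal K$ |
| Terminal sample | Random per-sample coefficients, bounded through both loops (D.6–D.8) | A geometric sum with fixed weights |
| Risk | Splitting the coefficients, then triangle and Chernoff bounds (D.9, D.11) | Triangle inequality, Pythagoras and Chernoff |

### 1.1 Related Works

#### 1.1.1 Dataset Condensation and Distillation

The closest work is the source paper, which contains the only earlier proof of the theorem known to us. The model, the algorithm and the training-window formula are taken from it. So are two ideas that we retain: separating an exact class average from a remainder, and converting a signal-to-residual ratio into a risk bound.

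Connections between gradient matching and class means appear earlier. Yu et al. (2023, Proposition 2) describe an approximate equivalence with first-moment matching for ridge regression on random features. Aoyama et al. (2025) treat distillation with hinge and other losses through duality gaps, and Kinoshita et al. (2026) analyze distillation for two-layer networks learning multi-index models. These works do not address the bound considered here.

#### 1.1.2 Averaging and Concentration

Our tools are classical. Invariance of convex hulls is a basic device for averaging systems (e.g., Moreau, 2005). Treating an idle step as a move to the current state is analogous to uniformization of Markov chains (Jensen, 1953). The norm bound for regularized subgradient iterates is familiar from the analysis of Pegasos (Shalev-Shwartz et al., 2011). Our concentration lemma is a special case of the inequality of Hsu et al. (2012), and we reprove it by their Gaussian linearization method.

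## 2 Preliminaries

We recall the setting of the source paper in lighter notation. Throughout, $\|\cdot\|$ is the Euclidean norm and $(u)_+=\max\{u,0\}$.

### 2.1 Data generation model

A sample has the form $\mathbf x=y\boldsymbol\mu+\boldsymbol\xi\in\mathbb R^d$, where $y\in\{\pm1\}$ and $\boldsymbol\mu\ne\mathbf0$. The noise is independent of $y$ and sub-Gaussian in the sense of the source paper's Definition C.1:

$$
\mathbb E\,e^{\langle\mathbf v,\boldsymbol\xi\rangle}\le e^{\mathbf v^\top\boldsymbol\Sigma_\xi\mathbf v/2}\le e^{\sigma^2\|\mathbf v\|^2/2}\quad(\mathbf v\in\mathbb R^d),\qquad \sigma^2:=\|\boldsymbol\Sigma_\xi\|_{\rm op}>0. \tag{2}
$$

We observe $n$ independent samples and condition on their labels. The class sizes $n_+,n_-$ are positive, as the algorithm requires. Write $\mathbf z_i=y_i\mathbf x_i=\boldsymbol\mu+y_i\boldsymbol\xi_i$ for the signed samples, and $\bar{\mathbf z}_y=\boldsymbol\mu+y\bar{\boldsymbol\xi}_y$ for their mean over class $y$. By convexity of $u\mapsto u^{-1/2}$,

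$$
\epsilon:=\tfrac12\big(n_+^{-1/2}+n_-^{-1/2}\big)\in\big[\sqrt{2/n},\,1\big]. \tag{3}
$$

### 2.2 Gradient-Matching Dataset Condensation Algorithm

The algorithm runs $M=T_{\rm out}$ rounds of $T=T_{\rm in}$ steps. Put $N=MT$, and give step $t$ of round $r$ the index $k=rT+t$, where $0\le r<M$ and $0\le t<T$.

The signed condensed samples are drawn once, as $\mathbf s_y^0\sim\mathcal N(\mathbf0,\sigma_{\mathcal S}^2\mathbf I)$. The SVM weights are redrawn in each round, as $\mathbf w^{r,0}\sim\mathcal N(\mathbf0,\sigma_{\mathbf w}^2\mathbf I)$. Call $\mathbf z$ *active* at step $k$ if $q_k(\mathbf z):=\mathbb 1\{\langle\mathbf w^{r,t},\mathbf z\rangle<1\}$ equals one, and set

$$
\mathbf g^k=\frac1n\sum_{i=1}^n q_k(\mathbf z_i)\mathbf z_i,\qquad 
\mathbf g_y^k=\frac1{n_y}\sum_{i:y_i=y}q_k(\mathbf z_i)\mathbf z_i .
$$

With regularization $\lambda>0$, the updates are

$$
\mathbf s_y^{k+1}=\mathbf s_y^k+2\eta_{\mathcal S}\,q_k(\mathbf s_y^k)\big(\mathbf g_y^k-q_k(\mathbf s_y^k)\,\mathbf s_y^k\big),\qquad
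\mathbf w^{r,t+1}=(1-\lambda\eta_{\mathbf w})\mathbf w^{r,t}+\eta_{\mathbf w}\mathbf g^k. \tag{4}
$$

We abbreviate $\rho=1-2\eta_{\mathcal S}$ and $\theta=1-\lambda\eta_{\mathbf w}$.

### 2.3 Evaluation Framework

The output is $\mathcal S_{\rm dc}=\{(\mathbf s_+^N,+1),(-\mathbf s_-^N,-1)\}$. The directional evaluator classifies along the difference of these two points, so its risk on a fresh sample is

$$
\mathcal R(\mathcal S_{\rm dc})=\mathbb P_{(\mathbf x,y)}\big(y\langle\mathbf s,\mathbf x\rangle<0\big),\qquad \mathbf s:=\mathbf s_+^N+\mathbf s_-^N .
$$

### 2.4 Assumptions

Fix $\delta\in(0,1)$, $\kappa>0$ and any constant

$$
C=C_\kappa\ge1+2/\sqrt\kappa+2/\kappa .
$$

This range includes the concentration constant of the source paper, which is taken at least this large in the proof of its equation (32). Set $\nu=\sigma\sqrt{Cd}$.

**Assumption 2.1** (Assumption 2.2 of the source paper).

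**A1. Signal strength.** $\|\boldsymbol\mu\|\ge2C\sigma\sqrt d$.

**A2. High dimension.** $d\ge\kappa\log(48Mn/\delta)$.

**A3. Small learning rate.** $0<\lambda\eta_{\mathbf w}\le1$ and $0<2\eta_{\mathcal S}\le1$.

**A4. Small initialization.**

$$
\sigma_{\mathbf w}<\frac1{(2C+1)\|\boldsymbol\mu\|\sqrt d},\qquad
\sigma_{\mathcal S}<\min\Big\{\frac1{C\sigma_{\mathbf w}d},\ \frac{\lambda}{(2C+1)\|\boldsymbol\mu\|\sqrt d},\ \rho^T\sigma\sqrt{2/n}\Big\}.
$$

### 2.5 The Certified Ratio

The following definitions are needed to state the original bound. The training window is $T_{\rm lin}=\max\{t\in\{0,\dots,T\}:\psi(t)<1\}$, where

$$
\psi(t)=\theta^tB_{\rm init}+\frac{1-\theta^t}{\lambda}G_{\max},
$$

$$
B_{\rm init}=C\sigma_{\mathbf w}\big(\|\boldsymbol\mu\|\sqrt d+\sigma d\big),\qquad
G_{\max}=\|\boldsymbol\mu\|^2+2C\sigma\|\boldsymbol\mu\|\sqrt d+C\sigma^2d .
$$

By A1 and A4, $\psi(0)\le(C+\frac12)\sigma_{\mathbf w}\|\boldsymbol\mu\|\sqrt d<1$. Since $\psi$ is monotone,

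$$
\psi(t)<1\qquad\text{for }0\le t\le T_{\rm lin}. \tag{5}
$$

The source paper also constructs condensed-set windows $T_{\mathcal S}(r)\in\{0,\dots,T\}$. We allow these to be *arbitrary* integers in that range, so their construction need not be recalled. Put $\tau_r=\min\{T_{\rm lin},T_{\mathcal S}(r)\}$ and

$$
\ell=\sum_{r=0}^{M-1}\rho^{(M-r)T-\tau_r}(1-\rho^{\tau_r}),\qquad
B_{\rm out}=\sum_{r=0}^{M-1}\rho^{\sum_{j=r+1}^{M-1}T_{\mathcal S}(j)},\qquad
\Delta=(1-\rho^T)B_{\rm out}-\ell .
$$

In the source paper's notation, $\ell_+=\ell_-=\ell$, $\Delta_+=\Delta_-=\Delta$ and $\beta_p=2\epsilon\sqrt n$. Its factor $L$ and its certified ratio (equation (20) there) are thus

$$
L=\frac{2\ell}{B_{\rm out}\beta_p+\Delta(2\sqrt n-\beta_p)},\qquad
\underline{\rm SR}_{\rm dc}=\frac{\sqrt n\,L\|\boldsymbol\mu\|}{\nu}
=\frac{\|\boldsymbol\mu\|}{\nu}\cdot\frac{\ell}{\epsilon B_{\rm out}+(1-\epsilon)\Delta}. \tag{6}
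$$

## 3 Main Results

We first state the risk bound and then its two ingredients, one dynamical (Section 3.2) and one geometric (Section 3.3). The theorem is deduced at the end of the section, and the lemmas are proved in Appendices A and B.

### 3.1 Generalization of the condensed set

Replacing $B_{\rm out}$ by $1$ and $\Delta$ by $\Delta_0:=1-\rho^N-\ell$ in the last expression of (6) gives

$$
{\rm SR}_\star:=\frac{\|\boldsymbol\mu\|}{\nu}\cdot\frac{\ell}{\epsilon+(1-\epsilon)\Delta_0}.
$$

**Theorem 3.1** (Risk of the terminal condensed samples). *Under Assumption 2.1, with probability at least $1-\delta$,*

$$
\mathcal R(\mathcal S_{\rm dc})
\le\exp\Big(-\frac{\|\boldsymbol\mu\|^2}{2\sigma^2}\big(1-{\rm SR}_\star^{-2}\big)_+\Big)
\le\exp\bigg(-\frac{\|\boldsymbol\mu\|^2}{2\sigma^2}\Big(\frac{\underline{\rm SR}_{\rm dc}-1}{\underline{\rm SR}_{\rm dc}+1}\Big)_+^2\bigg). \tag{7}
$$

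*The middle expression is read as $1$ when ${\rm SR}_\star=0$.*

The bound by the last expression in (7) is Theorem 3.1 of the source paper.

*Remark 3.2.* Of the conditions on $\sigma_{\mathcal S}$, the proof uses only $\sigma_{\mathcal S}\le\sigma\sqrt{2/n}$. The synthetic initialization therefore need not shrink exponentially with the inner-loop length.

*Remark 3.3.* If $G_{\max}<\lambda$, then $T_{\rm lin}=T$. Taking $T_{\mathcal S}(r)=T$ gives

$$
\underline{\rm SR}_{\rm dc}=(1-\rho^{T})\frac{\|\boldsymbol\mu\|}{\epsilon\nu},\qquad
{\rm SR}_\star=(1-\rho^{MT})\frac{\|\boldsymbol\mu\|}{\epsilon\nu}.
$$

In this regime, only the second ratio reflects the benefit of additional rounds.

### 3.2 Dynamical structure: A moving average in a convex set

Let $\mathcal E$ be the event that, for all $i$, $y$ and $r$,

$$
\|\boldsymbol\xi_i\|\le\nu,\qquad
\|\bar{\boldsymbol\xi}_y\|\le\frac{\nu}{\sqrt{n_y}},\qquad
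\|\mathbf s_y^0\|\le\epsilon\nu,\qquad
\|\mathbf w^{r,0}\|\le\sigma_{\mathbf w}\sqrt{Cd}. \tag{8}
$$

Lemma A.1 shows that $\mathbb P(\mathcal E)\ge1-\delta$. On this event the analysis of the algorithm is deterministic. Recall the set $\mathcal K$ from (1).

**Lemma 3.4** (Three-term identity). *We have $\Delta_0\ge0$. On $\mathcal E$, for each class $y$ there is a point $\mathbf v_y\in\mathcal K$ such that*

$$
\mathbf s_y^N=\rho^N\mathbf s_y^0+\ell\,\bar{\mathbf z}_y+\Delta_0\mathbf v_y. \tag{9}
$$

*Remark 3.5.* All effects of switching are contained in $\mathbf v_y$. This point may depend on the data in a complicated way, but we use only its membership in $\mathcal K$.

### 3.3 Geometric analysis: From the identity to risk

**Lemma 3.6** (Directional risk). *Let $\mathbf s=A\boldsymbol\mu+\mathbf e$ be a fixed vector, where $A>0$ and $\|\mathbf e\|\le A\|\boldsymbol\mu\|/S$ for some $S>1$. Then*

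$$
\mathbb P\big(y\langle\mathbf s,\mathbf x\rangle<0\big)\le\exp\Big(-\frac{\|\boldsymbol\mu\|^2}{2\sigma^2}(1-S^{-2})\Big).
$$

*Proof of Theorem 3.1.* Work on $\mathcal E$. The first inequality is trivial unless ${\rm SR}_\star>1$, in which case $\ell>0$. In (9), write $\mathbf v_y=a_y\boldsymbol\mu+\mathbf e_y$ with $a_y\ge0$ and $\|\mathbf e_y\|\le\nu$. Adding the two classes gives $\mathbf s=A\boldsymbol\mu+\mathbf e$, where

$$
A=2\ell+\Delta_0(a_++a_-)\ge2\ell,\qquad
\mathbf e=\sum_{y=\pm1}\big(\rho^N\mathbf s_y^0+\ell\,y\bar{\boldsymbol\xi}_y+\Delta_0\mathbf e_y\big).
$$

By (8) and the relation $\rho^N+\ell=1-\Delta_0$,

$$
\|\mathbf e\|\le2\nu\big(\rho^N\epsilon+\ell\epsilon+\Delta_0\big)
=2\nu\big(\epsilon+(1-\epsilon)\Delta_0\big)
=\frac{2\ell\|\boldsymbol\mu\|}{{\rm SR}_\star}.
$$

Lemma 3.6 now yields the first inequality.

For the second, $T_{\mathcal S}(j)\le T$ implies $B_{\rm out}\ge\sum_{j=0}^{M-1}\rho^{jT}$. Hence $B_{\rm out}\ge1$ and $\Delta\ge\Delta_0$, so ${\rm SR}_\star\ge\underline{\rm SR}_{\rm dc}\ge0$. It remains to note that for $S\ge1$ the function $1-S^{-2}$ is increasing and satisfies

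$$
1-S^{-2}\ge\frac{S-1}{S}\ge\Big(\frac{S-1}{S+1}\Big)^2. \qquad\square
$$

## 4 Discussion

The guarantee rests on two properties of the algorithm: every target lies in $\mathcal K$, and the first targets of each round equal the class mean. The quantity $\ell$ is the weight that a moving average assigns to those first steps. This also explains the early-stopping effect in the source paper's bound. Each uncertified step multiplies the certified weight accumulated so far by $\rho$.

We have treated the binary theorem with one condensed sample per class, and have not revisited the source paper's multiclass results or experiments. The convexity argument uses the form of (4). With several condensed samples per class the updates are coupled, and an individual sample need not move by a convex combination of this kind.

## References

Anonymous. Provable generalization of dataset condensation for classification via signal–noise dynamics. Manuscript under double-blind review, n.d.

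Tatsuya Aoyama, Hanting Yang, Hiroyuki Hanada, et al. Generalized kernel inducing points by duality gap for dataset distillation. arXiv:2502.12607, 2025.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012. arXiv:1110.2842.

Arne Jensen. Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift*, 36:87–91, 1953.

Yuri Kinoshita, Naoki Nishikawa, and Taro Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.

Luc Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2):169–182, 2005.

Shai Shalev-Shwartz, Yoram Singer, Nathan Srebro, and Andrew Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 127(1):3–30, 2011.

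Tongzhou Wang, Jun-Yan Zhu, Antonio Torralba, and Alexei A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

Ruonan Yu, Songhua Liu, and Xinchao Wang. Dataset distillation: A comprehensive review. arXiv:2301.07014, 2023.

Bo Zhao, Konda Reddy Mopuri, and Hakan Bilen. Dataset condensation with gradient matching. In *International Conference on Learning Representations*, 2021.

## A Preliminary Lemma

**Lemma A.1.** *Under Assumption 2.1, $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Suppose $\mathbb E e^{\langle\mathbf v,X\rangle}\le e^{b^2\|\mathbf v\|^2/2}$ for all $\mathbf v\in\mathbb R^d$. We claim that

$$
\mathbb P\big(\|X\|>b\sqrt{Cd}\big)\le e^{-d/\kappa}. \tag{10}
$$

If $b=0$, then $X=\mathbf 0$ almost surely. Otherwise rescale to $b=1$. For an independent standard Gaussian vector $\boldsymbol\gamma$ and $0<a<1$, integrating in both orders gives

$$
\mathbb E e^{a\|X\|^2/2}=\mathbb E e^{\sqrt a\langle\boldsymbol\gamma,X\rangle}\le\mathbb E e^{a\|\boldsymbol\gamma\|^2/2}=(1-a)^{-d/2}.
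$$

Put $h=2/\sqrt\kappa$ and $c=1+h+h^2/2$, so that $c\le C$ and $c\le e^h$. Markov's inequality with $a=1-1/c$ gives

$$
\mathbb P(\|X\|^2>cd)\le\big(c\,e^{1-c}\big)^{d/2}\le e^{-h^2d/4}=e^{-d/\kappa},
$$

which proves (10).

The four kinds of vectors in (8) satisfy the hypothesis with $b=\sigma$, $\sigma/\sqrt{n_y}$, $\epsilon\sigma$ and $\sigma_{\mathbf w}$, respectively. The second case uses independence of the samples, and the third uses $\sigma_{\mathcal S}\le\sigma\sqrt{2/n}\le\epsilon\sigma$. There are $n+4+M\le48Mn$ vectors in total, so A2 and a union bound finish the proof. $\square$

## B Deferred Proofs

### B.1 Proof of Lemma 3.4

*Step 1: Invariance.* The set $\mathcal K$ is the sum of a segment and a ball, so it is convex. By (8), it contains $\mathbf0$, every $\mathbf z_i$ and both $\mathbf s_y^0$. It therefore contains all the averages $\mathbf g^k$ and $\mathbf g_y^k$. Rewrite the first update in (4) as

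$$
\mathbf s_y^{k+1}=\rho\,\mathbf s_y^k+(1-\rho)\mathbf v_y^k,\qquad
\mathbf v_y^k:=\begin{cases}\mathbf g_y^k&\text{if }\mathbf s_y^k\text{ is active},\\ \mathbf s_y^k&\text{otherwise}.\end{cases} \tag{11}
$$

Since $0\le\rho<1$, induction shows that every $\mathbf s_y^k$ and every $\mathbf v_y^k$ lies in $\mathcal K$.

*Step 2: Activity.* Points of $\mathcal K$ have norm at most $D=\|\boldsymbol\mu\|+\nu$. Thus (4) gives $\|\mathbf w^{r,t+1}\|\le\theta\|\mathbf w^{r,t}\|+(1-\theta)D/\lambda$. For every $\mathbf z\in\mathcal K$, it follows that

$$
\langle\mathbf w^{r,t},\mathbf z\rangle\le D\|\mathbf w^{r,t}\|
\le\theta^t\sigma_{\mathbf w}\sqrt{Cd}\,D+\frac{1-\theta^t}{\lambda}D^2\le\psi(t).
$$

The last step uses $\sigma_{\mathbf w}\sqrt{Cd}\,D\le B_{\rm init}$ and $D^2\le G_{\max}$, both of which follow by expanding $D$ and using $\sqrt C\le C$. By (5), all of $\mathcal K$ is active when $t\le T_{\rm lin}$. In particular,

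$$
\mathbf v_y^{rT+t}=\bar{\mathbf z}_y\qquad\text{for }0\le t<\tau_r. \tag{12}
$$

*Step 3: Summation.* Iterating (11) gives

$$
\mathbf s_y^N=\rho^N\mathbf s_y^0+\sum_{k=0}^{N-1}(1-\rho)\rho^{N-1-k}\,\mathbf v_y^k .
$$

The weights in the sum are nonnegative and total $1-\rho^N$. Those belonging to the steps in (12) total

$$
\sum_{r=0}^{M-1}\sum_{t=0}^{\tau_r-1}(1-\rho)\rho^{N-1-rT-t}
=\sum_{r=0}^{M-1}\rho^{(M-r)T-\tau_r}(1-\rho^{\tau_r})=\ell .
$$

The remaining weights therefore total $\Delta_0\ge0$. By convexity, their terms sum to $\Delta_0\mathbf v_y$ for some $\mathbf v_y\in\mathcal K$. $\square$

*Remark B.1* (Window conventions). The windows enter this proof only through (12). Theorem 3.1 thus also holds for any other lengths $\tau_r$, even data-dependent ones, during which all real and condensed samples are active. This covers every choice permitted by Lemma 3.2(i) of the source paper.

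Some displays in that paper print $\sigma\sqrt d$ for the last term of $B_{\rm init}$. We use $\sigma d$, which is what its equation (28) supplies. For $C\ge2$, Step 2 covers either version, because A1 gives $\sqrt C\,D\le(\sqrt C+\frac12)\|\boldsymbol\mu\|\le C\|\boldsymbol\mu\|$.

### B.2 Proof of Lemma 3.6

We have $\langle\mathbf s,\boldsymbol\mu\rangle\ge A\|\boldsymbol\mu\|^2(1-1/S)>0$. Hence $\mathbf u=\mathbf s/\|\mathbf s\|$ is well defined, and $m=\langle\mathbf u,\boldsymbol\mu\rangle$ is positive. The point $m\mathbf u$ is the closest point to $\boldsymbol\mu$ on the line $\mathbb R\mathbf s$, so

$$
\|\boldsymbol\mu\|^2-m^2=\|\boldsymbol\mu-m\mathbf u\|^2\le\|\boldsymbol\mu-\mathbf s/A\|^2\le\|\boldsymbol\mu\|^2/S^2 .
$$

A test point is misclassified exactly when $-y\langle\mathbf u,\boldsymbol\xi\rangle>m$. Conditionally on $y$, Markov's inequality and (2) bound the probability of this event by

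$$
e^{-m^2/\sigma^2}\,\mathbb E\,e^{-ym\langle\mathbf u,\boldsymbol\xi\rangle/\sigma^2}
\le e^{-m^2/(2\sigma^2)}
\le\exp\Big(-\frac{\|\boldsymbol\mu\|^2}{2\sigma^2}(1-S^{-2})\Big). \qquad\square
$$
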